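# Assembling incomplete branches into an evolutionary tree. The exact coverage thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A gene is seldom available for every species under study, so the branches and trees inferred from it are incomplete. Deciding whether unrooted data of this kind fit one evolutionary tree exactly is NP-complete. This paper determines how much of the species set each input must cover for the problem to become tractable. If every input tree is binary and contains at least half of the species, the problem is solvable in polynomial time. For arbitrary trees, and for two-state characters with missing entries, the same holds when every input contains at least two thirds of the species. With any smaller constant in either statement, the problem is NP-complete. In the polynomial cases, the binary trees that fit the data can be listed in time polynomial in the input size and the number listed, so uniqueness can also be tested. No species is required to occur in all inputs.

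*Keywords:* Character compatibility; Missing data; Phylogeny; Supertree; Terrace

## 1. Introduction

Large evolutionary studies combine many genes, and few genes are available for every species in such a study. Each gene therefore supports a tree, or a list of branches, on only part of the species. These trees are normally unrooted.

The most basic question about such pieces is whether they fit together. When every branch classifies every species, the question is easy [8,11]. When species may be missing, it is NP-complete, even for trees on four species [16]. There is a wide gap between these extremes, and a gene sequenced in most of the species falls inside it.

Widely shared genes are among the motivations of Badger, Kearney, Li, Tsang and Jiang [2]. They fit a tree approximately to a list of complete branches by guessing a small kernel of the tree and assigning the species to its bins. Their work suggests asking whether well-covered but incomplete branches can be assembled in a similar way, and whether this can be done with no error at all.

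This paper answers the question for data that are to be fitted exactly. The coverage required is one half for binary trees and two thirds in general, and neither constant can be lowered unless P = NP. A kernel with at most three bins is enough.

## 2. From incomplete branches to trees: compatibility

Let $S$ be a set of $n\ge 4$ labels. Trees have labeled leaves and no vertices of degree two, and are unrooted unless stated otherwise. A tree is *binary* if all its internal vertices have degree three.

A (partial) *bipartition* $\sigma=P|N$ is an unordered pair of disjoint nonempty subsets of $S$, called its *sides*. Its *support* is $X_\sigma=P\cup N$, and its set of missing labels is $Z_\sigma=S\setminus X_\sigma$. It can be read as a two-state character with missing entries.

A tree *displays* $P|N$ if one of its edges separates $P$ from $N$. It displays another tree if it displays all bipartitions induced by the edges of that tree. A *supertree* is a binary tree on $S$ that displays every input. Requiring it to be binary loses nothing, since refining a tree preserves what it displays.

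**Partial Bipartition Compatibility (PBC)**
*Instance:* A set $R$ of partial bipartitions of $S$.
*Problem:* Find a supertree, or determine that there is none.

**Binary Tree Compatibility (BTC)**
*Instance:* Binary trees $T_1,T_2,\dots$ with label sets $X_1,X_2,\ldots\subseteq S$.
*Problem:* Find a supertree, or determine that there is none.

For **BTC**, $R$ denotes the set of all bipartitions of the input trees, including the trivial ones. Compatibility of trees that need not be binary is equivalent to **PBC**: a tree can be replaced by its bipartitions, and a bipartition by a tree with at most one internal edge. Neither replacement changes supports. An instance has *coverage* $\theta$ if every input contains at least $\theta n$ labels.

Both problems are NP-complete [16]. The closest known positive results are the following.

- Rooted trees and directed characters can be assembled in polynomial time [1,4,14]. This covers unrooted inputs that all contain one common label.
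- Compatibility is fixed-parameter tractable in the number of input trees [3,6].
- Incomplete two-state characters are tractable under the "rich data" hypothesis of Halperin and Karp [12], a condition on the state combinations seen in pairs of characters.

Coverage bounded away from 1 implies none of these conditions. In particular, every label may be missing from some input.

Deciding whether a given supertree is unique is also NP-hard in general [10]. The set of all binary trees that induce the same tree on each gene's species is known as a *terrace* [15]. The classical polynomial method for listing one [13] needs a common label to serve as a root.

The main result is a complete classification by coverage.

**Theorem 2.1.** *Fix $\theta\in(0,1]$.*

*(a) **BTC** with coverage $\theta$ is solvable in polynomial time if $\theta\ge 1/2$, and is NP-complete if $\theta<1/2$.*

*(b) **PBC** with coverage $\theta$ is solvable in polynomial time if $\theta\ge 2/3$, and is NP-complete if $\theta<2/3$.*

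*In the polynomial cases one can list $k$ distinct supertrees, or all of them if there are fewer, in time polynomial in the input size and $k$.*

The two constants reflect overlaps of pairs and of triples of inputs. This gives a second form of the result, which needs no assumption on coverage. The inputs in a pair or triple need not be distinct.

**Theorem 2.2.** *Suppose a set $H\subseteq S$ is given with the instance.*

*(a) If every two input trees share a label of $H$, then **BTC** is solvable in time $3^{|H|}$ times a polynomial.*

*(b) If every three bipartitions share a label of $H$, then **PBC** is solvable in time $2^{|H|}$ times a polynomial.*

*If "two" is lowered to "one" in (a), or "three" to "two" in (b), the problem is NP-complete with $|H|=2$ or $|H|=3$, respectively.*

**Corollary 2.1.** *Fix $\gamma>0$. **BTC** is solvable in polynomial time if every two trees share at least $\gamma n$ labels. So is **PBC** if every three bipartitions share at least $\gamma n$ labels.*

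**Proof.** Some label lies in a $\gamma$ fraction of the intersections not yet hit. For $m$ inputs, greedy selection therefore gives a suitable $H$ with $|H|=O(1+\gamma^{-1}\log m)$. □

Two elementary facts are used throughout. A *cluster* of a rooted tree is the set of labels below a vertex. To *cut* a binary tree is to delete an edge or an internal vertex. This leaves two or three rooted binary trees, whose label sets are the *bins*. The clusters of these rooted trees are the clusters of the cut tree.

**Fact 1.** A cut tree displays a bipartition if and only if some cluster contains one side and is disjoint from the other.

**Fact 2.** Let $V$ be a set of at least two leaves of a rooted binary tree. Let $L$ be the smallest cluster containing $V$, with child clusters $L'$ and $L''$. Then $V$ meets both $L'$ and $L''$. Any cluster that omits a label of $L$ lies in $L'$, lies in $L''$, or is disjoint from $L$.

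Section 3 proves the hardness statements, and Section 4 presents the algorithms.

## 3. Compatibility is NP-complete below the thresholds

**Theorem 3.1.** ***PBC** is NP-complete even if each bipartition contains at least two of three fixed labels. **BTC** is NP-complete even if each tree contains at least one of two fixed labels.*

**Proof.** Membership in NP is clear. As in Steel's reduction [16], two fixed labels define a path along which other labels must be ordered. The reduction is from the following NP-complete problem [5].

**Acyclic 2-Coloring**
*Instance:* A digraph without loops.
*Question:* Can its vertices be partitioned into two sets that induce acyclic subgraphs?

Introduce labels $\alpha,\beta,\gamma$, and labels $x_g,y_g,w_g$ for each vertex $g$. Let $W_g=\{w_h: g\to h\text{ is an arc}\}$. For each $g$ create the bipartitions

$$\{\alpha,x_g\}\,|\,\{\beta,y_g\},\qquad \{x_g,w_g\}\,|\,\{\beta,\gamma\}\cup W_g,\qquad \{y_g,w_g\}\,|\,\{\alpha,\gamma\}\cup W_g .$$

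Suppose there is a supertree. Cut it at the vertex that separates $\alpha,\beta,\gamma$ into three bins. By Fact 1, there is a cluster $K_g\supseteq\{x_g,w_g\}$ avoiding $\{\beta,\gamma\}\cup W_g$. There is also a cluster $K'_g\supseteq\{y_g,w_g\}$ avoiding $\{\alpha,\gamma\}\cup W_g$. Hence $x_g,y_g,w_g$ share a bin. By the first bipartition it is the bin of $\alpha$ or of $\beta$. Color $g$ accordingly.

Let $g$ have color $\alpha$. Some cluster $J$ contains $\alpha$ and $x_g$ but not $y_g$. A cluster that contains $x_g$ and $y_g$ must therefore contain $J$, and so contains $\alpha$. The clusters $K_g$ and $K'_g$ are nested, and the larger contains both $x_g$ and $y_g$. Since $\alpha\notin K'_g$, it follows that $\alpha\in K_g$.

If $g\to h$ is an arc between vertices of color $\alpha$, then $K_g$ and $K_h$ are nested and $w_h\in K_h\setminus K_g$. Thus $K_g\subsetneq K_h$, and the color class is acyclic. The argument for $\beta$ is symmetric.

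Conversely, take an acyclic 2-coloring and order each class so that its arcs point forward. Build two rooted trees.

- Start from $\alpha$. For each $g$ of the first class in turn, join $x_g$ to the current tree under a new root. Then join the two-leaf tree on $\{y_g,w_g\}$ in the same way.
- Start from $\beta$, and treat the second class likewise with $x_g$ and $y_g$ exchanged.

Join these two trees and $\gamma$ at a vertex. For $g$ in the first class, its three bipartitions are displayed, respectively, by the cluster formed when $x_g$ is added, the next cluster formed, and $\{y_g,w_g\}$. The second class is symmetric. This proves the claim for **PBC**.

For **BTC**, replace the second bipartition by the four-leaf trees $\{x_g,w_g\}|\{\beta,z\}$ for $z\in\{\gamma\}\cup W_g$. This is equivalent: when the supertree is rooted at $\beta$, both versions say that the smallest cluster containing $x_g,w_g$ avoids every such $z$. Replace the third bipartition in the same way, using $\alpha$. Every input is now a binary tree containing $\alpha$ or $\beta$. □

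**Corollary 3.1.** ***PBC** is NP-complete for every fixed coverage $\theta<2/3$, and **BTC** for every fixed coverage $\theta<1/2$.*

**Proof.** In the **PBC** instance, replace each of the three fixed labels by its own set of $r$ new labels. In the **BTC** instance, replace each of the two fixed labels by a rooted binary tree on $r$ new labels, using the same tree at every occurrence.

A supertree of the old instance gives one of the new instance by substituting rooted trees for these leaves. The converse follows by restricting to one representative of each set. If there are $\ell$ other labels, the coverages are at least $2r/(3r+\ell)$ and $r/(2r+\ell)$. For fixed $\theta$ below the threshold, $r=O(\ell)$ suffices. □

## 4. Polynomial time algorithms at and above the thresholds

Once the bins of a cut are known, each bin poses a rooted problem (Section 4.1). The task is therefore to assign labels to bins. This follows the kernel and label-to-bin scheme of [2], but here the assignment must be exact.

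The bins of certain labels, called *anchors*, are guessed. Fact 1 then gives conditions on the remaining labels that can be solved by 2-satisfiability (Section 4.2). These conditions are not sufficient, because a bin may still contain a contradiction. Any such contradiction can be traced to a strongly connected set in a digraph on the labels. Sections 4.3 and 4.4 control these sets, and Section 4.5 finds the anchors.

### 4.1. Rooted constraints

A *constraint* is an ordered pair $(P,N)$ of disjoint sets. It *holds* in a rooted binary tree on $M$ if $P\cap M$ is empty or lies in a cluster disjoint from $N$. Given a family of constraints, $M$ is *feasible* if it is empty or all constraints hold in some rooted binary tree on $M$.

For $W\subseteq S$, let $G(W)$ be the graph on $W$ that joins $x$ and $x'$ whenever some constraint has $x,x'\in P$ and $N\cap W\ne\emptyset$. The next lemma is known, and its short proof is included.

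**Lemma 4.1** [1,7,13]. *$M$ is feasible if and only if $G(W)$ is disconnected for every $W\subseteq M$ with $|W|\ge2$. Feasibility can be tested in polynomial time, and the trees in which all constraints hold can be listed with polynomial delay.*

**Proof.** Take such a tree and apply Fact 2 to $W$. No edge of $G(W)$ joins the two child clusters, so $G(W)$ is disconnected.

Conversely, divide $M$ into two nonempty unions of components of $G(M)$ and recurse. The set $P\cap M$ is never divided while the current set meets $N$, so every constraint holds. By the first paragraph, every valid tree arises in this way, and no choice leads to a dead end when $M$ is feasible. □

In particular, subsets of feasible sets are feasible.

### 4.2. Exact label-to-bin assignment

Let $b\in\{2,3\}$. When $b=3$ a bin may be empty, which corresponds to cutting an edge.

**Definition 4.1.** An *anchoring* consists of disjoint sets $A_1,\dots,A_b\subseteq S$ such that the support of each bipartition in $R$ meets at least two of them. Their elements are *anchors*. An *assignment* is a partition $M=(M_1,\dots,M_b)$ of $S$ with $A_j\subseteq M_j$. It is *admissible* if every bipartition has a side contained in one bin. It is *realized* if it is obtained by cutting a supertree.

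Fix an anchoring. Let $\mathcal C_j$ consist of the constraints $(P,N)$ such that $P|N\in R$ and all anchors in $P$ belong to $A_j$. Note that $N$ then contains an anchor outside $A_j$. Feasibility for bin $j$, and the graph $G_j(W)$, refer to $\mathcal C_j$.

**Lemma 4.2.** *An assignment is realized if and only if it is admissible and each $M_j$ is feasible. The supertrees realizing it are then exactly those obtained by joining rooted trees on the bins in which the respective $\mathcal C_j$ hold.*

**Proof.** A realized assignment is admissible by Fact 1. Let $(P,N)\in\mathcal C_j$ with $P\cap M_j\ne\emptyset$, and take the cluster given by Fact 1. If it contains $P$, the constraint holds. If it contains $N$, it lies in another bin. Then $M_j$ itself is disjoint from $N$, and the constraint again holds.

Conversely, if a side $P$ of $P|N$ lies in $M_j$, then $(P,N)\in\mathcal C_j$. The joined tree therefore displays $P|N$. □

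If both sides of some bipartition contain anchors from two bins, no assignment is admissible, and the anchoring is discarded. Otherwise every bipartition gives a constraint. There are three kinds of constraints $(P,N)\in\mathcal C_j$.

| Kind | Anchors | Admissibility requires |
|---|---|---|
| *free* | none in $P$ | $P$ lies in one bin |
| *fixed* | some in $P$; those in $N$ come from at least two bins | $P\subseteq M_j$ |
| *sliding* | some in $P$; those in $N$ all lie in one $A_l$, $l\ne j$ | $P\subseteq M_j$ or $N\subseteq M_l$ |

These conditions are of the tractable type studied in [9]. A direct argument follows.

**Lemma 4.3.** *Given a list of allowed bins for each label, the admissible assignments respecting the lists can be listed with polynomial delay.*

**Proof.** Merge labels that free constraints force into a common bin. Intersect their lists, and restrict the lists further as the anchors and fixed constraints require. Use one Boolean variable for each merged class and bin, with these clauses:

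- each class has at most one bin, and no bin outside its list;
- each class whose list has at most two bins has at least one bin;
- for each sliding constraint and all $x\in P$, $y\in N$, either $x$ is in bin $j$ or $y$ is in bin $l$.

This is a 2-satisfiability instance, and every required assignment satisfies it. A solution may leave a class with three allowed bins unassigned. Putting such a class in bin 1 violates no clause. Existence can thus be tested in polynomial time. Listing follows by fixing the bins of the labels one at a time. □

Define a digraph $D_j$ on $S$. It has an arc $y\to x$ for distinct $x,y$ whenever some $(P,N)\in\mathcal C_j$ has $x\in P$ and

- the constraint is free and $y\in P$, or
- the constraint is sliding and $y\in N$.

By the table, *no arc of $D_j$ leaves bin $j$ of an admissible assignment.*

The next lemma compares an admissible assignment with a realized one. It is stated for bin 1, and the other bins are symmetric. When a supertree $T$ is cut into $M^*$, it is also regarded as a rooted binary tree on $S$. The root is placed at the cut, and bins 2 and 3 are joined first if all three bins are nonempty.

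**Lemma 4.4.** *Let $M^*$ be realized by $T$. Let $M$ be admissible, with $M_1$ not feasible. Then there are $W\subseteq M_1$ with $G_1(W)$ connected and a nonempty $V\subseteq W\setminus M_1^*$ such that:*

*(i) $V$ induces a strongly connected subgraph of $D_1$;*

*(ii) each $(P,N)\in\mathcal C_1$ with $P\cap V\ne\emptyset$ is either free with $P\cap W\subseteq V$, or sliding with $N\cap W\subseteq V$;*

*(iii) some sliding constraint in $\mathcal C_1$ has both sides meeting $V$.*

**Proof.** Lemma 4.1 gives $W\subseteq M_1$ with $|W|\ge2$ and $G_1(W)$ connected. Since $M_1^*$ is feasible, $W\not\subseteq M_1^*$. Let $V$ be a strong component of $D_1[W\setminus M_1^*]$ that no arc of this subgraph enters.

No arc leaves $M_1^*$, so no arc enters $V$ from $W\setminus V$. Moreover, fixed constraints have $P\subseteq M_1^*$. This proves (i) and (ii).

Suppose (iii) fails. By (ii), every edge of $G_1(W)$ incident with $V$ comes from a free constraint and stays in $V$. Hence $W=V$, and all edges of $G_1(W)$ come from free constraints. But every free constraint holds in the rooted tree $T$, by Fact 1, since its side $N$ meets two bins. Lemma 4.1 then makes $G_1(W)$ disconnected, a contradiction. □

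### 4.3. Binary trees

Let $b=3$. Let $\mathrm{cl}_j(y)$ be the set of labels reachable in $D_j$ from $A_j\cup\{y\}$. If $y$ is in bin $j$ of a realized assignment, then this bin contains $\mathrm{cl}_j(y)$, so $\mathrm{cl}_j(y)$ is feasible for bin $j$. For binary inputs, this test on single labels is enough.

**Lemma 4.5.** *Suppose the inputs are binary trees, every two of them share an anchor, and some assignment is realized. Let $M$ be admissible, with $\mathrm{cl}_j(y)$ feasible for bin $j$ whenever $y\in M_j$. Then $M$ is realized.*

**Proof.** Let $T$ realize $M^*$. By Lemma 4.2 and symmetry, it suffices to derive a contradiction when $M_1$ is not feasible. Take $W$ and $V$ from Lemma 4.4, and a sliding constraint $(P_0,N_0)$ as in (iii).

For any $y\in V$, the feasible set $\mathrm{cl}_1(y)$ contains $V\cup A_1$. Let $T'$ be a rooted binary tree on this set in which $\mathcal C_1$ holds. Thus $V$ lies inside bin 1 in $T'$ and outside bin 1 in $T$.

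*The input trees that meet $V$.* Write $I_i=X_i\cap A_1$ and $O_i=X_i\cap(A_2\cup A_3)$. Let $y\in X_i\cap V$. It is not an anchor, because its bin differs in $M$ and $M^*$.

Let $B$ be a maximal anchor-free side of a bipartition of $T_i$ that contains $y$. Since $T_i$ is binary and has at least two anchors, $B$ hangs from a vertex with exactly two other branches. Their label sets $B'$ and $B''$ both contain anchors, by maximality.

Suppose $B''$ had anchors from two bins. Then admissibility of $B''|B\cup B'$ would put $y$ in the bin of the anchors of $B'$, in both $M$ and $M^*$. This is impossible. The same applies with $B'$ and $B''$ exchanged. So each of $B',B''$ has anchors from just one bin, and these two bins differ. There are two possibilities.

- $I_i=\emptyset$. Call $T_i$ *outer*. If $B'$ met $M_1$, neither side of $B'|B\cup B''$ would lie in a bin of $M$. The same holds for $B''$, so $X_i\cap M_1\subseteq B$. Applying (ii) to the free constraint with side $B$ gives
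$$X_i\cap W\subseteq V.\tag{1}$$

- $I_i\neq\emptyset$. Call $T_i$ *inner*, and name the branches so that $I_i\subseteq B'$ and $O_i\subseteq B''$. The constraint $(B',B\cup B'')$ belongs to $\mathcal C_1$, so
$$\text{some cluster of }T'\text{ contains }I_i\text{ and omits }y.\tag{2}$$
The set $B\cup B'$ does not lie in a bin of $M^*$. Fact 1, applied to $B''|B\cup B'$, shows that
$$\text{some cluster of }T\text{ contains }O_i\text{ and omits }y.\tag{3}$$

A sliding constraint $(P,N)\in\mathcal C_1$ that meets $V$ comes from an inner tree $T_i$, and has $I_i\subseteq P$ and $O_i\subseteq N$. Let $T_{i_0}$ be the tree giving $(P_0,N_0)$.

Any two inner trees intersect in their sets $I_i$ or in their sets $O_i$. A graph or its complement is connected. Hence the intersection graph of the sets $I_i$, or that of the sets $O_i$, is connected, where $i$ ranges over the inner trees.

*Case 1: the sets $I_i$ have a connected intersection graph.* Let $L$ be the smallest cluster of $T'$ containing $V$, with children $L',L''$. By (2) and Fact 2, each $I_i$ lies in $L'$, in $L''$, or outside $L$. By connectivity, the same alternative holds for all of them.

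The constraint $(P_0,N_0)$ gives a cluster that contains $I_{i_0}$, meets $V$, and omits a label of $V$. So all $I_i$ lie in one child, say $L'$.

Put $Y=V\cap L''$, a nonempty proper subset of $W$. Consider $(P,N)\in\mathcal C_1$, coming from a tree $T_i$, with $P\cap Y\ne\emptyset$ and $N\cap W\ne\emptyset$. Then $N$ meets $L$:

- for a sliding constraint, by (ii);
- for a free constraint from an inner tree, because $I_i\subseteq N$;
- for a free constraint from an outer tree, by (1).

The cluster of $T'$ that witnesses $(P,N)$ therefore lies in $L''$. The constraint cannot be sliding, since this cluster would contain $I_i\subseteq L'$. So it is free, and (ii) gives $P\cap W\subseteq V\cap L''=Y$. No edge of $G_1(W)$ leaves $Y$, contradicting connectivity.

*Case 2: the sets $O_i$ have a connected intersection graph.* Now let $L$ be the smallest cluster of $T$ containing $V$, with children $L',L''$. By (3), all the $O_i$ of inner trees lie in $L'$, all lie in $L''$, or all lie outside $L$.

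Let $(P,N)\in\mathcal C_1$ be sliding, with both sides meeting $V$. The side $P$ meets both $A_1$ and $V$, so it does not lie in a bin of $M^*$. By Fact 1, a cluster of $T$ contains $N$ and avoids $P$. By Fact 2, $N$ lies in a child of $L$.

Applied to $(P_0,N_0)$, this shows that all these $O_i$ lie in one child, say $L'$. Every such sliding constraint then has $N\subseteq L'$. So every arc within $V$ produced by a sliding constraint starts in $L'$.

Let $(P,N)$ be a free constraint, from a tree $T_i$, with $P\cap V\neq\emptyset$. The side $N$ contains all anchors of $T_i$, and one of them lies in $L'$. For an inner tree this was just shown. An outer tree shares an anchor with $T_{i_0}$, and that anchor belongs to $O_{i_0}$. Since $(P,N)$ holds in $T$, Fact 2 puts $P$ in a single child of $L$.

Consequently no arc leads from $V\cap L''$ to $V\cap L'$. This contradicts (i). □

**Algorithm** *Binary*$(A_1,A_2,A_3)$.

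1. Allow label $y$ in bin $j$ only if $\mathrm{cl}_j(y)$ is feasible for that bin.
2. Find an admissible assignment respecting these lists. Stop if there is none, or if the one found is not realized.
3. Otherwise list all such assignments and, for each, all supertrees realizing it.

If every two trees share an anchor, Lemma 4.5 shows that either all the assignments considered are realized or none is. By Lemmas 4.1–4.3, the algorithm lists with polynomial delay all supertrees that have a cut extending the anchoring.

### 4.4. Arbitrary bipartitions

Let $b=2$. Then $D_2$ is the reverse of $D_1$. By a *component* we mean a strong component of $D_1$. Each component lies within one bin of any admissible assignment.

A sliding bipartition *belongs to* a component $C$ if both its sides meet $C$. A free bipartition belongs to $C$ if its anchor-free side lies in $C$. Every arc within $C$ comes from a bipartition belonging to $C$.

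Call $C$ *cyclic* if some sliding bipartition belongs to it. A cyclic component has at least two labels. It contains no anchors, since labels of $A_1$ have no outgoing arcs and labels of $A_2$ have no incoming arcs.

**Lemma 4.6.** *An admissible assignment that agrees with a realized assignment on all cyclic components is realized.*

**Proof.** Otherwise Lemma 4.4 applies to one of its bins. The set $V$ lies in a cyclic component on which the two assignments disagree. □

For a free or sliding bipartition $\sigma$, let $\sigma^j$ be the side containing its anchors from $A_j$. For free $\sigma$ we have $\sigma^1=\sigma^2$.

Say that a cyclic component $C$ is *open to bin $j$* if $s^j\cap u^j=\emptyset$ for some bipartitions $s,u$ belonging to $C$, with $s$ sliding. Call $C$ *doubtful* if it is open to both bins.

**Lemma 4.7.** *Let $T$ realize $M^*$, and let $C\subseteq M_1^*$ be cyclic. Let $L$ be the smallest cluster of $T$ containing $C$, with children $L',L''$.*

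*(a) If $u$ belongs to $C$, then $X_u\setminus u^2\subseteq L$. If $u$ is also sliding, then $u^1$ lies in $L'$ or in $L''$.*

*(b) Either some free $t$ belonging to $C$ has $t^1\cap L=\emptyset$, or each of $L',L''$ contains $t^1$ for some sliding $t$ belonging to $C$.*

*In particular, $C$ is open to bin 1. The symmetric statements hold for bin 2.*

**Proof.** (a) For free $u$, the set $X_u\setminus u^2$ lies in $C$. For sliding $u$, the side $u^2$ meets both bins. So some cluster contains $u^1$ and avoids $u^2$. It meets $C$ and omits a label of $C$, and Fact 2 applies.

(b) Suppose the anchor-free side of some free $t$ belonging to $C$ meets both children. The cluster displaying $t$ then contains $L$ and avoids $t^1$.

Otherwise, consider arcs of $C$ from $L'$ to $L''$ and from $L''$ to $L'$. Both exist by strong connectivity, and both come from sliding bipartitions. The head of such an arc lies in $t^1$, so (a) completes the proof of (b).

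In either alternative, (a) and (b) give two disjoint sides as required for openness to bin 1. □

Only the doubtful components have bins that remain to be guessed. The next two lemmas show that there are few ways to guess them.

**Lemma 4.8.** *Let $T$ realize an assignment. Let $C$ be doubtful, and let $L$ be the smallest cluster of $T$ containing $C$. There are $s,t,u\in R$ such that:*

*(a) $X_s\cap X_u\subseteq L$;*

*(b) $X_s\cap X_t\cap X_u\subseteq C$;*

*(c) every label of $L\setminus C$ that has no arc to or from $C$ lies in $Z_s\cap Z_t$.*

**Proof.** By symmetry assume that $C$ lies in bin 1. Since $C$ is open to bin 2, there are $s,u$ belonging to $C$, with $s$ sliding and $s^2\cap u^2=\emptyset$.

A label $w\in X_s\cap X_u$ lies in $X_s\setminus s^2$ or in $X_u\setminus u^2$. It is therefore reachable from $C$, and it lies in $L$ by Lemma 4.7(a). This proves (a). Note also that if a sliding bipartition belongs to $C$, each label of its support is in $C$ or is joined to $C$ by an arc.

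Suppose the first alternative of Lemma 4.7(b) holds, with a free $t$. Then $X_t\cap L\subseteq C$, which gives (b) and (c).

Otherwise choose a sliding $t$ belonging to $C$ such that $s^1$ and $t^1$ lie in different children of $L$. Statement (c) follows from the note above. A label $w\in X_s\cap X_t\cap X_u$ cannot lie in both $s^1$ and $t^1$, so it lies in $s^2$ or $t^2$. Hence $C$ is reachable from $w$. Since $w$ is also reachable from $C$, we have $w\in C$. □

Order the doubtful components by reachability. Those in bin 1 of an admissible assignment form a set that is closed under reachability.

**Lemma 4.9.** *If the coverage is at least $2/3$ and some assignment is realized, there are at most $8n^3$ closed sets of doubtful components.*

**Proof.** Closed sets correspond bijectively to antichains, so we count antichains. Fix a realizing tree. For each doubtful $C$, let $L_C$ and $s,t,u$ be as in Lemma 4.8. Each of $Z_s,Z_t,Z_u$ has at most $n/3$ labels, so (a) gives $|L_C|\ge n/3$. Also,

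$$|Z_s\cup Z_t\cup Z_u|\le |Z_s|+|Z_t|+|Z_u|-|Z_s\cap Z_t|\le n-|Z_s\cap Z_t|.$$

Taking complements and using (b),

$$|Z_s\cap Z_t|\le |X_s\cap X_t\cap X_u|\le |C|.$$

By (c), the components inside $L_C$ that are incomparable with $C$ have total size at most $|C|$.

The minimal clusters among the $L_C$ are disjoint, so there are at most three of them. The doubtful components can therefore be divided into three classes, in each of which the clusters $L_C$ are nested. List each class in order of increasing $L_C$, breaking ties arbitrarily.

We claim that a nonempty subfamily of one class, of total size $r$, has at most $2r$ antichains, including the empty one. A single component has two. For a larger subfamily, let $C$ be its last member. By induction, at most $2(r-|C|)$ antichains omit $C$. The others correspond to antichains of the earlier members incomparable with $C$. These members lie in $L_C$, so their total size is at most $|C|$, and they have at most $2|C|$ antichains. This proves the claim.

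Each class thus has at most $2n$ antichains, and the total is at most $(2n)^3$. □

**Algorithm** *General*$(A_1,A_2)$.

1. Stop if some cyclic component is open to neither bin. Place each cyclic component that is open to exactly one bin in that bin.
2. List the closed sets of doubtful components. Stop if more than $8n^3$ are found.
3. For each closed set, place its members in bin 1 and the other doubtful components in bin 2. With these restrictions as lists, carry out steps 2 and 3 of *Binary*, using two bins. A stop there only ends the work on the current closed set.

Step 2 takes polynomial time. One branches on an undecided component, either including everything it reaches or excluding everything that reaches it. Neither branch is a dead end.

By Lemma 4.6, for each closed set either all the assignments considered are realized or none is. By Lemma 4.7, every realized assignment is considered unless step 2 stops. So, unless step 2 stops, the algorithm lists with polynomial delay all supertrees that have a cut extending the anchoring.

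### 4.5. Finding the anchors, and summary of the algorithms

Call a procedure a *run* if it outputs only supertrees, has polynomial delay (including the time to stop), and outputs each supertree $O(n)$ times. *Binary*, when every two trees share an anchor, and *General* are runs, because a tree has $O(n)$ cuts.

It suffices to give a family of runs that together output every supertree. To obtain $k$ distinct supertrees, each run can be halted after $O(nk)$ outputs.

Two simpler kinds of run are also needed. In an *oriented run*, each bipartition is given an order $(P,N)$. Lemma 4.1 lists the rooted trees on $S$ in which all these constraints hold, and their roots are suppressed. If some label $x$ belongs to every input, the oriented run with $x\in N$ throughout outputs every supertree. Assume from now on that there is no such label.

The second kind deals with coverage exactly at a threshold.

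**Lemma 4.10.** *Suppose a partition of $S$ into two or three bins is given, and every bipartition either meets two bins or has a bin as its support. Then polynomially many runs output all supertrees that can be cut into these bins.*

**Proof.** Take all labels as anchors. Lemma 4.2 handles the bipartitions that meet two bins.

A bipartition with support $M_j$ is displayed if and only if one of its sides is a cluster. For each bin that has such bipartitions, guess a side $K$ that is maximal among their sides that are clusters. Every other such side that is a cluster lies in $K$ or in $M_j\setminus K$.

A bipartition of $M_j$ other than $K\,|\,M_j\setminus K$ has at most one side with this property. So the guess determines a side of each bipartition that must be a cluster. Discard the guess if some bipartition has no such side. Otherwise add the corresponding constraints to $\mathcal C_j$ and apply Lemma 4.1. There are $O(|R|^3)$ guesses. □

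We use the Helly property: pairwise intersecting subtrees of a tree have a common vertex.

**Proof of Theorem 2.2.** The hardness statements are Theorem 3.1. Let $T$ be a supertree. For each input, consider the subtree of $T$ spanned by its labels in $H$. These subtrees intersect pairwise, so they share a vertex. That vertex is not a leaf, since no label is common to all inputs. Cut $T$ there. Every input then has labels of $H$ in at least two bins.

(a) Run *Binary* on every partition of $H$ into three sets that is an anchoring. One of these is induced by the cut, and its run outputs $T$.

(b) Suppose each of the three bins contained no label of $H$ from some bipartition. These three bipartitions would share no label of $H$. Hence one bin contains a label of $H$ from every bipartition. Cutting the edge above that bin gives an anchoring with two parts and anchor set $H$.

For this anchoring there is no doubtful component. Indeed, by Lemma 4.8(b) such a component would contain an anchor. So step 2 of *General* does not stop. It suffices to run *General* on every partition of $H$ into two sets that is an anchoring. □

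**Proof of Theorem 2.1(a).** Hardness is Corollary 3.1. Suppose $|X_i|\ge n/2$ for all $i$. Choose two trees, say $T_1$ and $T_2$, for which $q=|X_1\cap X_2|$ is smallest.

A cut of a supertree either puts $X_i$ in one bin or partitions it as a cut of $T_i$ does, since $T_i$ is binary. So there are only $O(n^2)$ candidates for the partition of $X_1\cup X_2$.

Suppose $q\ge1$. The number of labels outside $X_1\cup X_2$ is

$$n-|X_1|-|X_2|+q\le q.$$

Let $H$ be $X_1\cup X_2$ together with one further label, if there is one. Fewer than $q$ labels lie outside $H$, so every two trees share a label of $H$. The proof of Theorem 2.2(a) now applies, and only $O(n^2)$ partitions of $H$ need to be tried.

Suppose $q=0$. Then $X_1\cup X_2=S$. Every supertree can be cut at an internal vertex so that each bin has at most $n/2$ labels. An input that lies within such a bin has that bin as its label set. Apply Lemma 4.10 to each of the $O(n^2)$ candidate partitions whose bins have at most $n/2$ labels. □

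**Proof of Theorem 2.1(b).** Hardness is Corollary 3.1. Suppose every support has at least $2n/3$ labels. Write each $\sigma\in R$ as $P_\sigma|N_\sigma$ with $|N_\sigma|\ge|P_\sigma|$, so that $|N_\sigma|\ge n/3$.

Let $T$ be a supertree. For each $\sigma$ choose an edge displaying it. Let $F_\sigma$ be the subtree containing $N_\sigma$ that is left when this edge is deleted.

If the subtrees $F_\sigma$ intersect pairwise, they share a vertex. Root $T$ on an edge incident with that vertex. Every constraint $(P_\sigma,N_\sigma)$ then holds, so one oriented run outputs $T$.

Otherwise some $F_\sigma$ and $F_\tau$ are disjoint. Then $T$ can be cut at an edge into bins $M_1^*\supseteq N_\sigma$ and $M_2^*\supseteq N_\tau$. There are two cases.

- Both bins have more than $n/3$ labels. By adding at most one label to each of $N_\sigma$ and $N_\tau$, we obtain sets $A_1\subseteq M_1^*$ and $A_2\subseteq M_2^*$ with more than $n/3$ labels each. Every support meets both, so they form an anchoring. By Lemma 4.9, *General*$(A_1,A_2)$ outputs $T$. There are $O(|R|^2n^2)$ candidates for this anchoring.

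- One bin has exactly $n/3$ labels, say $M_1^*=N_\sigma$. Every bipartition then meets both bins or has support $S\setminus N_\sigma$. Lemma 4.10 applies, and there are $O(|R|)$ candidates for this partition.

In total, polynomially many runs output every supertree. □

## 5. Conclusions

The coverage at which exact compatibility becomes tractable is one half for binary trees and two thirds for arbitrary trees or incomplete two-state characters. A few remarks complete the picture.

- If every gene is present in at least half of the species, the terrace of a binary tree can be listed in time polynomial in the input size and the size of the terrace. Taking $k=2$ in Theorem 2.1 tests whether the tree is alone on its terrace.

- The results concern exact fit. Below the thresholds, a nonnegative objective that vanishes exactly on supertrees cannot be approximated within any factor in polynomial time, unless P = NP. The total number of label moves needed to display the inputs, which is the distance underlying the fractional criterion of [2], is one example. How well such objectives can be approximated above the thresholds is not settled here.

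- The running times have not been optimized. The number of guesses is $O(n^2)$ in the main case for binary trees, and considerably larger for arbitrary bipartitions.

- Theorem 2.2(a) uses a small set of labels that meets all pairwise intersections. The complexity of **BTC** when the trees are only assumed to intersect pairwise is left open.
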